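\documentclass[pmlr]{jmlr}
\usepackage{mathtools}
\usepackage{tikz}

\newcommand{\row}{\mathtt{row}}
\newcommand{\col}{\mathtt{col}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}

\title[One Counterexample per Erased Dimension]{Learning Switched Signal Flow Graphs:\\ One Counterexample per Erased Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\LinesNumbered
\maketitle

\begin{abstract}
We determine how many counterexamples it takes to learn a {\em switched signal flow graph}, or equivalently a {\em weighted finite automaton}, over any field. The answer is the {\em defect} $\delta$: the sum of the nullities of the transition matrices. Given a bound $N$ on the number of states, a randomised polynomial-time algorithm learns every automaton from at most $\delta$ counterexamples. With $\delta-1$ counterexamples, any learner needs exponentially many queries in the worst case, already on two letters. As a consequence, composing reversible graphs in sequence or in parallel costs no counterexamples, whereas every feedback wire can cost one.
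\end{abstract}

\section{Introduction}

{\em Signal flow graphs} (SFG) are circuits that add, copy, scale and delay streams of field elements. \citet{plz} gave an algorithm in the style of \citet{angluin87} for learning {\em closed} SFGs, which they view as weighted finite automata (WFA) on one letter. Their teacher never has to supply a counterexample. They attribute this to the finite dimension of the space of stream derivatives, and they ask how to treat open graphs, how SFGs relate to WFAs in general, and whether learning a composite is the same as learning its parts.

Counterexamples are the expensive resource in automata learning: a membership query is an experiment on the system, but a counterexample has to come from someone who knows where to look. Finite dimension alone does not remove the need for them. If the multipliers of a graph may depend on an external {\em mode}, we obtain all WFAs, including the combination locks that no efficient experimenter can open~\citep{moore,angluin81}. We therefore ask which feature of a system makes counterexamples necessary, and how many are needed.

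Our answer is that the feature is erasure. Let $A_a$ be the matrix that updates the registers in mode $a\in\Sigma$, and write $\nul A$ for the dimension of the kernel of a square matrix. The {\em defect} of the system is
\[
\delta\coloneqq\sum_{a\in\Sigma}\nul A_a .
\]
We prove that {\em $\delta$ counterexamples are sufficient and, in the worst case, necessary}. Given a bound $N$ on the number of registers, our algorithm runs in polynomial time and with high probability receives at most $\delta$ counterexamples, however large $N$ is (Theorem~\ref{thm:upper}). A learner that saves even one of them needs $2^{(N/\delta)^{\Omega(1)}}/\delta$ queries (Theorem~\ref{thm:lower}). In particular, the threshold is sharp: deleting a single transition from a permutation automaton can make it exponentially hard to learn by experiment. Since the defect behaves well under composition, we also obtain an answer to the question about composites (Subsection~\ref{subsec:comp}).

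The algorithms of \citet{bv} and \citet{beimel} learn WFAs with a number of counterexamples that grows with the number of states. The optimal number of equivalence queries as a function of the number of states was studied by \citet{balcazar} for deterministic automata and by \citet{bisht} for WFAs. At the other extreme, \citet{rs93,rs94} showed that deterministic permutation automata can be learnt with random walks in place of counterexamples. These have defect zero. In control theory, systems of defect zero are called {\em reversible}, and their identification was studied by \citet{pb}.

The upper bound comes from showing that, if hypotheses are first tested on random words, each counterexample raises the defect of the hypothesis. The lower bound cannot use ordinary combination locks, as these erase information at every stage. We build a lock with a single point of erasure, and use the large sieve inequality to show that no word can reliably recover from a wrong turn.

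\section{Preliminaries}

Throughout, $k$ is an arbitrary field and $\Sigma$ is a finite alphabet. For matrices indexed by $\Sigma$ and $w=a_1\cdots a_t$, we put $A_w\coloneqq A_{a_1}\cdots A_{a_t}$. A {\em factor} of a word is a contiguous subword, possibly empty. Random words have independent, uniformly distributed letters.

\subsection{Weighted Automata}

Fix finite sets $I$ and $J$ of start and end symbols. A WFA with $n$ states consists of row vectors $\alpha_i\in k^n$ for $i\in I$, matrices $A_a\in k^{n\times n}$ for $a\in\Sigma$, and column vectors $\beta_j\in k^n$ for $j\in J$. Its {\em behaviour} is $f(iwj)\coloneqq\alpha_iA_w\beta_j$. When $I$ and $J$ are singletons we omit them. A WFA is {\em reversible} if its defect is $0$.

A {\em membership query} returns a value of $f$. An {\em equivalence query} submits a WFA, and the teacher either confirms that its behaviour is $f$ or returns a {\em counterexample}, an argument on which the two differ. A {\em yes/no query} is an equivalence query without the counterexample.

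\subsection{Switched Signal Flow Graphs}

An SFG is built from adders, copiers, multipliers and registers, with a register on every cycle. In a {\em switched} SFG, each multiplier carries one scalar for every mode $a\in\Sigma$, and the experimenter chooses a mode at every step. Ordinary SFGs are the case $|\Sigma|=1$. If the registers hold the row vector $x$ and the inputs are $u$, a step in mode $a$ outputs $xC_a+uD_a$ and updates the registers to $xA_a+uB_a$. Conversely, all such matrices, with any initial contents $x_0$, are implemented by a graph with one multiplier per matrix entry.

Learning these graphs, open or closed, reduces to learning WFAs by the standard use of Markov parameters~\citep[see][]{pb}. The matrices $D_a$ are found by one-step experiments. Take the WFA with transition matrices $A_a$, whose initial vectors are $x_0$ and the rows of the $B_a$, and whose final vectors are the columns of the $C_a$. Each value of its behaviour $f$ is either an output under zero input, or the change in an output caused by a unit impulse. Every output in a run is a known linear combination of entries of the $D_a$ and polynomially many values of $f$. Hence $f$ and the $D_a$ determine the behaviour of the graph, and a run on which a hypothesis is wrong yields a counterexample for $f$. We therefore work with WFAs.

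\section{The Learning Algorithm}

Fix a target WFA with behaviour $f$, defect $\delta$ and at most $N$ states. The learner is given $N$ and an error probability $\varepsilon$, but not $\delta$. We call elements of $I\Sigma^*$ {\em rows} and elements of $\Sigma^*J$ {\em columns}. For sets $S$ of rows and $E$ of columns, $f(SE)$ is the matrix $(f(se))_{s\in S,e\in E}$.

\begin{definition}[Table, hypothesis]
A {\em table} is a pair $(S,E)$, possibly empty, such that $F\coloneqq f(SE)$ is square and invertible. Put $S^+\coloneqq I\cup S\cup S\Sigma$ and $E^+\coloneqq J\cup E\cup\Sigma E$. For a row $p$ and a column $q$, let
\[
\row(p)\coloneqq f(pE)F^{-1},\qquad \col(q)\coloneqq f(Sq),\qquad \rho(p,q)\coloneqq f(pq)-\row(p)\col(q).
\]
The {\em hypothesis} of the table is the WFA with initial vectors $\row(i)$, transition matrices $H_a\coloneqq f(SaE)F^{-1}$ and final vectors $\col(j)$.
\end{definition}

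For $s\in S$ and $e\in E$, the definition gives
\begin{equation}\label{eq:shift}
\row(sa)=\row(s)H_a,\qquad \col(ae)=H_a\col(e).
\end{equation}
Since $\rho(p,q)$ is a Schur complement, $(S\cup\{p\},E\cup\{q\})$ is a larger table whenever $\rho(p,q)\neq0$. As $F$ factors through the state space of the target, we always have $|S|\le N$.

\begin{definition}[Closedness]
A table is {\em closed at} a row $p$ if $\rho(p,q)=0$ for all $q\in E^+$. It {\em passes} a word $w$ if it is closed at $pu$ for all $p\in S^+$ and all factors $u$ of $w$.
\end{definition}

\begin{lemma}\label{lem:closed}
If a table is closed at $pu$ for every prefix $u$ of $w$, then $f(pwq)=\row(p)H_w\col(q)$ for all $q\in E^+$.
\end{lemma}
\begin{proof}
Closedness at $pu$ gives $f(puaE)=\row(pu)f(SaE)$, that is, $\row(pua)=\row(pu)H_a$. Hence $\row(pw)=\row(p)H_w$, and we conclude by closedness at $pw$.
\end{proof}

Put $L\coloneqq2|\Sigma|N^2$ and $R\coloneqq\lceil4\ln((2N+1)/\varepsilon)\rceil$. Algorithm~\ref{alg} submits a hypothesis only when its table has passed $R$ random words and the $N$th power of each letter, and accounts for the previous counterexample.

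\begin{algorithm2e}[ht]
\caption{Learning with few counterexamples\label{alg}}
$S,E,P\gets\emptyset$\\
\While{true}{
  $W\gets\{a^N:a\in\Sigma\}\cup\{R\text{ fresh random words of length }L\}$\\
  $P'\gets P\cup\{pu: p\in S^+,\ u\text{ a factor of a word in }W\}$\\
  \eIf{$\rho(p,q)\ne0$ for some $p\in P'$ and $q\in E^+$}{
    add one such $p$ to $S$ and the corresponding $q$ to $E$
  }{
    submit the hypothesis of $(S,E)$ as an equivalence query\\
    \eIf{the teacher returns a counterexample $iwj$}{
      $P\gets\{iu:u\text{ a prefix of }w\}$
    }{\Return{the hypothesis}}
  }
}
\end{algorithm2e}

\subsection{Correctness}

We first show that a reversible automaton cannot hide from a random word. The proof follows the hitting-time bound for graphs of \citet{akllr}. Its first step is a version of the recurrence lemma of \citet{kac}, with dimension in the role of measure.

\begin{lemma}\label{lem:hit}
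Let $(\alpha,(A_a),\beta)$ be a reversible WFA with $n\le N$ states and non-zero behaviour. The probability that its behaviour vanishes on all prefixes of a random word of length $L$ is at most $1/4$.
\end{lemma}
\begin{proof}
Let $a_1a_2\cdots$ be an infinite random word. For a subspace $U$ of column vectors, put $V_t\coloneqq\sum_{s=0}^tA_{a_1\cdots a_s}U$. Then $V_{t+1}$ is distributed as $U+A_aV_t$, where $a$ is a random letter independent of $V_t$, and $\dim(U+A_aV_t)=\dim(A_a^{-1}U+V_t)$. Hence, for each fixed letter $a$,
\[
\Pr[A_a^{-1}U\not\subseteq V_t]\le|\Sigma|\,(\mathbb E\dim V_{t+1}-\mathbb E\dim V_t).
\]
Suppose that a row vector $\varphi$ satisfies $\varphi A_a^{-1}U\ne0$, and let $\tau$ be the least $t\ge0$ with $\varphi A_{a_1\cdots a_t}U\neq0$. If $\tau>t$ then $\varphi V_t=0$, so $A_a^{-1}U\not\subseteq V_t$. Summing over $t\ge0$ gives
\begin{equation}\label{eq:kac}
\mathbb E\tau\le|\Sigma|(n-\dim U).
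\end{equation}

Now let $U_0\coloneqq k\beta$ and $U_{j+1}\coloneqq U_j+\sum_aA_a^{-1}U_j$. This chain grows strictly until it reaches a space $U_l$ invariant under all $A_a^{-1}$, and hence under all $A_a$. As the behaviour is non-zero, $\alpha U_l\ne0$. By~\eqref{eq:kac}, a state vector that does not annihilate $U_{j+1}$ reaches one that does not annihilate $U_j$ in expected time at most $|\Sigma|(n-\dim U_j)$. By the strong Markov property, the expected time from $\alpha$ to a vector that does not annihilate $\beta$ is at most $|\Sigma|n^2/2\le L/4$. Markov's inequality concludes the proof.
\end{proof}

We will apply this lemma to the part of the target that the table has not yet found. That part need not be reversible, so we modify it by state feedback and output injection, two classical operations of geometric control~\citep{wonham}.

\begin{lemma}\label{lem:complete}
Let $Z$ be a $d\times d$ matrix. If $\rk\left(\begin{smallmatrix}0&X\\Y&Z\end{smallmatrix}\right)\ge d$, then $Z+UX+YV$ is invertible for some matrices $U$ and $V$.
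\end{lemma}
\begin{proof}
Let $x=\rk X$ and $y=\rk Y$. Change bases on the two sides independently, so that the row space of $X$ is spanned by the last $x$ unit vectors and the column space of $Y$ by the last $y$. Adding $UX+YV$ then changes the last $x$ columns and the last $y$ rows of $Z$ arbitrarily. If $Z_0$ is the remaining $(d-y)\times(d-x)$ block, the rank in the statement is $x+y+\rk Z_0$. So we can choose $x$ columns that extend $Z_0$ to a matrix of rank $d-y$, and then $y$ rows that extend this to an invertible matrix.
\end{proof}

\begin{definition}[Model]
A {\em model} of a table consists of square matrices $M_a$ of size at most $N$, row vectors $\alpha_p$ for $p\in S^+$ and column vectors $\beta_q$ for $q\in E^+$, such that $\alpha_p\beta_q=f(pq)$, and such that $\alpha_{sa}=\alpha_sM_a$ and $\beta_{ae}=M_a\beta_e$ for $s\in S$, $e\in E$. Its behaviour is $iwj\mapsto\alpha_iM_w\beta_j$. A word $w$ is {\em quiet} if the table passes $w$ and $\alpha_pM_u\beta_q=f(puq)$ for all $p\in S^+$, $q\in E^+$ and all factors $u$ of $w$.
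\end{definition}

The target is a model of every table, with $\alpha_{iu}=\alpha_iA_u$ and $\beta_{uj}=A_u\beta_j$, and for this model every word that the table passes is quiet. The next lemma says that a model can hide a difference from the hypothesis only by erasing more.

\begin{lemma}\label{lem:compare}
Consider a table, its hypothesis $(H_a)$ and a model $(M_a)$.
\begin{enumerate}
\item If $a^N$ is quiet, then $\nul H_a\le\nul M_a$.
\item If $\nul H_a\ge\nul M_a$ for all $a$, and a random word of length $L$ is quiet with probability at least $1/2$, then the model and the hypothesis have the same behaviour.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix with rows $\alpha_s$ ($s\in S$) and the matrix with columns $\beta_e$ ($e\in E$) have the invertible product $F$. We may thus choose a basis in which they are $(\mathrm{Id}\ \ 0)$ and $\left(\begin{smallmatrix}F\\0\end{smallmatrix}\right)$. In this basis,
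\[
M_a=\begin{pmatrix}H_a&X_a\\Y_a&Z_a\end{pmatrix},\qquad
\alpha_p=(\row(p)\ \ x_p),\qquad
\beta_q=\begin{pmatrix}\col(q)\\y_q\end{pmatrix},
\]
where $Z_a$ has size $d\times d$, say. Let $X$ have rows $x_p$ ($p\in S^+$), let $Y$ have columns $y_q$ ($q\in E^+$), and put $g(u)\coloneqq XZ_uY$. The rows of $X_a$ are the $x_{sa}$, and the columns of $Y_aF$ are the $y_{ae}$. So the rows of $X_a$ lie in the row space of $X$, and the columns of $Y_a$ lie in the column space of $Y$.

For $p\in S^+$, write $\alpha_pM_u=(\xi_u\ \ \zeta_u)$, so that
\[
\xi_{ua}=\xi_uH_a+\zeta_uY_a,\qquad \zeta_{ua}=\xi_uX_a+\zeta_uZ_a .
\]
By induction, $\zeta_u-x_pZ_u$ is a linear combination of rows of the matrices $XZ_v$, where $v$ ranges over the proper suffixes of $u$. This has two consequences.
\begin{itemize}
\item[(A)] {\em If $w$ is quiet, then $g$ vanishes on all factors $u$ of $w$.} Indeed, $\xi_uF=f(puE)$, so $\xi_u=\row(pu)$ and $\zeta_uy_q=\rho(pu,q)=0$. Thus $\zeta_uY=0$, and $x_pZ_uY=0$ follows for all $p$ by induction on $|u|$.
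\item[(B)] {\em If $g=0$, then the two behaviours agree.} Indeed, $\zeta_uY=0$ for all $u$, so $\xi_u=\row(p)H_u$ and $\alpha_pM_u\beta_q=\row(p)H_u\col(q)$.
\end{itemize}

For (1), fact (A) and the Cayley--Hamilton theorem give $XZ_a^lY=0$ for all $l\ge0$. Let $\mathcal R$ be the span of the rows of all $XZ_a^l$. Then $k^S\oplus\mathcal R$ is invariant under $M_a$, and as $\mathcal RY_a=0$, the map $H_a$ is a quotient of the restriction of $M_a$ to this space. Restriction does not increase the dimension of the kernel, and passing to a quotient does not increase that of the cokernel. Hence $\nul H_a\le\nul M_a$.

For (2), the assumption on nullities gives
\[
\rk\begin{pmatrix}0&X_a\\Y_a&Z_a\end{pmatrix}\ge\rk M_a-\rk H_a\ge d .
\]
By Lemma~\ref{lem:complete}, there are invertible matrices $G_a=Z_a+U_aX+YV_a$. Put $g'(u)\coloneqq XG_uY$ and expand the product. In each term other than $g(u)$, take the leftmost occurrence of $Y$ and the nearest $X$ to its left. Only matrices $Z_a$ stand between them, so the term contains $g(v)$ for a proper factor $v$ of $u$. By (A), $g'$ therefore vanishes on all prefixes of a quiet word. Each entry of $g'$ is the behaviour of a reversible WFA, so $g'=0$ by Lemma~\ref{lem:hit}. Expanding $Z_a=G_a-U_aX-YV_a$ in the same way gives $g=0$, and (B) applies.
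\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} always returns a minimal WFA with behaviour $f$, after at most $2N+1$ iterations. Against every teacher, with probability at least $1-\varepsilon$ it receives at most $\delta$ counterexamples.
\end{theorem}
\begin{proof}
After a counterexample, Lemma~\ref{lem:closed} shows that the table is not closed at some row in $P$, so the next iteration enlarges it. It can be enlarged at most $N$ times, which bounds the number of iterations. The output has been confirmed by the teacher, and it is minimal because $F$ factors through every WFA for $f$.

Call a table {\em stable} if it passes every $a^N$, and passes a random word of length $L$ with probability at least $3/4$. In each iteration, an unstable table is submitted with probability at most $(3/4)^R\le\varepsilon/(2N+1)$. So with probability at least $1-\varepsilon$ all submitted tables are stable. We assume this from now on.

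Let $(S,E)$ and $(S',E')$ be consecutive submitted tables, with hypotheses $H$ and $H'$, and use primes for the data of the second. We have $S\subseteq S'$ and $E\subseteq E'$. By~\eqref{eq:shift}, and since the second table passes the empty word, the matrices $H'_a$ with $\alpha_p=\row'(p)$ and $\beta_q=\col'(q)$ form a model of the {\em first} table. By Lemma~\ref{lem:closed}, any word passed by both tables is quiet for this model. Hence every $a^N$ is quiet, and a random word of length $L$ is quiet with probability at least $1/2$.

Lemma~\ref{lem:compare}(1) gives $\nul H_a\le\nul H'_a$ for all $a$. The second table is closed at all rows in $P$, so $H'$ is correct on the counterexample to $H$. The two behaviours thus differ, and by Lemma~\ref{lem:compare}(2) one of the inequalities is strict. Each counterexample therefore increases the defect of the submitted hypothesis. Finally, Lemma~\ref{lem:compare}(1) with the target as the model shows that this defect never exceeds $\delta$.
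\end{proof}

\begin{remark}\label{rem:known}
If $\delta$ is known, the confirming query after the $\delta$th counterexample can be omitted, with the same error probability. The next stable hypothesis has the same nullities as the target, so it is correct by Lemma~\ref{lem:compare}(2). If $|\Sigma|=1$, the first submitted hypothesis is correct whatever the defect, by (A), (B) and the Cayley--Hamilton theorem. This is the classical realisation result of \citet{hk} for ordinary open SFGs.
\end{remark}

\section{Complexity}

Let $m$ be the length of the longest counterexample. An iteration inspects $O(|S^+|RL^2+m)$ rows against $|E^+|$ columns, where $|S^+|\le|I|+(|\Sigma|+1)N$ and $|E^+|\le|J|+(|\Sigma|+1)N$. All queried words have length $O(m+NL)$. The algorithm therefore uses polynomially many queries and field operations. For $|I|=|J|=1$, it makes $O(|\Sigma|^4N^7\log(N/\varepsilon)+|\Sigma|N^2m)$ membership queries. We have not tried to optimise this polynomial, and we now show that no polynomial would save a counterexample.

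\subsection{A Lock of Defect One}

We use two letters $\la$ and $\lb$, and deterministic automata in which $\la$ is a partial injection and $\lb$ is an involution. With weights $0$ and $1$, these are WFAs over every field, and their defect is the number of states at which $\la$ is undefined. We picture a run as a moving {\em token}, which {\em dies} if it meets an undefined transition. A {\em step} is an occurrence of $\la$. Certain states are called {\em terminals}. To {\em link} two terminals is to let $\lb$ exchange them, and $\lb$ fixes every state on which its action has not been specified.

The first ingredient is a reversible gadget that can be crossed, but only by few tokens per step, whatever the word. We use the following form of the large sieve.

\begin{lemma}[\citealp{mv}]\label{lem:sieve}
For real numbers $y_1,\dots,y_t$ with sum $\sigma$, let $\sigma_{p,u}$ be the sum of the $y_s$ with $s\equiv u\pmod p$. Then, with $p$ ranging over primes,
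\[
\sum_{p\le z}\,p\sum_{u\bmod p}(\sigma_{p,u}-\sigma/p)^2\le(t+z^2)\sum_sy_s^2 .
\]
\end{lemma}

Fix $\mu\ge1$, let $p_1<\dots<p_\mu$ be the first $\mu$ primes, and put $t\coloneqq p_\mu^2$. For each of these primes $p$, the {\em corridor} of period $p$ has states $(x,\phi,d)$, with position $x\in\{0,\dots,4t\}$, phase $\phi\in\mathbb Z/p$ and direction $d=\pm1$. Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi(\phi)=0$ otherwise. The letters act by
\[
(x,\phi,d)\cdot\lb=(x,\phi,-d),\qquad
(x,\phi,d)\cdot\la=\begin{cases}(x+d\chi(\phi),\phi+1,d)&\text{if }0\le x+d\chi(\phi)\le4t,\\(x,\phi+1,-d)&\text{otherwise.}\end{cases}
\]
Both are permutations. We subdivide the $\la$-transitions out of $(0,0,-1)$ and $(4t,0,1)$ by one new state each, the left and right terminals. The corridor is connected. Indeed, ignoring directions, $(x,0)$ is adjacent to $(x\pm1,1)$, the left terminal joins $(0,0)$ to $(0,1)$, and $(x,\phi)$ leads to $(x,0)$ for $\phi\ne0,1$.

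A {\em valve} consists of the $\mu$ corridors, with the right terminal of each linked to the left terminal of the next. The remaining left terminal is called {\em outer}, and the remaining right terminal {\em inner}.

\begin{lemma}\label{lem:valve}
Consider tokens that are driven by the same word and never share a state. During $\Lambda$ consecutive steps, where $t$ divides $\Lambda$, at most $12\Lambda/\sqrt\mu$ of them travel through a given valve from its outer to its inner terminal.
\end{lemma}
\begin{proof}
Divide the steps into blocks of $t$. In a given block, let $y_s=\pm1$ be $1$ exactly when an even number of letters $\lb$ occur between the start of the block and its $s$th step. Put $e_p\coloneqq\sum_u|\sigma_{p,u}-\sigma/p|$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sieve} give $\sum_pe_p^2\le2t^2$, so the average of $e_p$ over our $\mu$ primes is at most $t\sqrt{2/\mu}$.

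Consider a token that begins the block at $(x,\phi,d)$ in the corridor of period $p$ and stays strictly between positions $0$ and $4t$. Its displacement over the block is
\[
d\sum_sy_s\,\chi(\phi+s-1)=d\,(\sigma_{p,1-\phi}-\sigma_{p,2-\phi}).
\]
As tokens occupy distinct states, the absolute displacements of all such tokens sum to at most $4t\cdot2\cdot2e_p=16te_p$.

Suppose that $c$ tokens travel through the valve. In each corridor, each of them makes a passage from position $0$ to position $4t$, staying strictly between the two meanwhile. The blocks containing the first and last steps of this passage contribute at most $2t$ to its displacement, so the blocks in between contribute at least $2t$. Hence $2tc\le16t\sum_{\text{blocks}}e_p$ for every $p$. Averaging over $p$ gives $c\le8\Lambda\sqrt{2/\mu}\le12\Lambda/\sqrt\mu$.
\end{proof}

We now assemble the lock (Figure~\ref{fig:lock}). Given $K\ge2$, put $\mu\coloneqq(192K^2)^2$, let $v$ be the number of states of a valve, and put $T\coloneqq8Kvt$. For $i=1,\dots,K$, choose {\em secrets} $o_i\in\{0,1\}$ and $D_i\in\{1,\dots,T\}$ uniformly and independently.
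\begin{itemize}
\item The {\em drain} is an $\la$-path through terminals $r_K,\dots,r_1,r_0$, with $D_i$ transitions from $r_i$ to $r_{i-1}$. The letter $\la$ is undefined at $r_0$.
\item Level $i$ has a {\em hub}, which is an $\la$-cycle on three terminals $h_i,h_i^0,h_i^1$. It also has two valves, numbered $0$ and $1$, whose inner terminals are linked to $h_i^0$ and $h_i^1$ respectively.
\item The outer terminal of valve $o_i$ is linked to $h_{i+1}$, and that of the other valve to $r_i$.
\item The initial state is $h_1$. The only accepting state is $h_{K+1}$, a terminal fixed by $\la$.
\end{itemize}
The lock has defect $1$ and at most $K^\gamma$ states, for an absolute integer constant $\gamma$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[hub/.style={draw,circle,inner sep=2pt},vl/.style={draw,rectangle}]
\node[hub] (h1) at (0,2.4) {hub};
\node[vl] (a1) at (2,2.4) {valve};
\node[hub] (h2) at (4,2.4) {hub};
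\node[vl] (a2) at (6,2.4) {valve};
\node[hub,double] (h3) at (8,2.4) {$h_3$};
\node[vl] (b1) at (0,1.1) {valve};
\node[vl] (b2) at (4,1.1) {valve};
\node (r0) at (-3,0) {$r_0$};
\node (r1) at (0,0) {$r_1$};
\node (r2) at (4,0) {$r_2$};
\draw (h1)--(a1)--(h2)--(a2)--(h3);
\draw (h1)--(b1)--(r1);
\draw (h2)--(b2)--(r2);
\draw[->] (-1.2,2.4)--(h1);
\draw[->] (r2)--node[below]{$D_2$}(r1);
\draw[->] (r1)--node[below]{$D_1$}(r0);
\end{tikzpicture}
\caption{\small The lock for $K=2$. The two valves of a level look the same until one of them is left through its outer terminal. A token in the drain can be rescued only through a valve, and the word does not know when it will arrive there.\label{fig:lock}}
\end{figure}

\begin{lemma}\label{lem:lock}
Every lock accepts some word. For each fixed word $w$, of any length, the probability that the lock accepts some prefix of $w$ is at most $(3/4)^{K-2}$.
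\end{lemma}
\begin{proof}
Remove the drain, and let $\lb$ fix the terminals that were linked to it. What remains is a connected permutation automaton, which is therefore strongly connected. A shortest path from $h_1$ to $h_{K+1}$ in it uses no loops, so it is also a path in the lock.

For the second claim, delete factors $\lb\lb$ from $w$ until none is left. This does not change the state after any step. Then append infinitely many letters $\la$. Let $\mathcal E_i$ be the event that the token, driven by this infinite word, at some time reads $\lb$ at an outer terminal of level $i$. We have $\mathcal E_{i+1}\subseteq\mathcal E_i$. If a prefix of the original word is accepted, then some step ends in level $K$, so $\mathcal E_{K-1}$ occurs. It thus suffices to show that $\Pr[\mathcal E_{i+1}]\le\frac34\Pr[\mathcal E_i]$.

Until it first reads $\lb$ at an outer terminal of level $i$, the token uses only transitions determined by the secrets of index less than $i$. Fix these secrets so that $\mathcal E_i$ occurs. The time of this first reading and the terminal are then fixed too. With probability $1/2$ over $o_i$, the token moves to $r_i$. The next letter is $\la$, so the token leaves $r_i$, and it reaches $r_{i-1}$ at the $D_i$th step from now. We claim that, for at least half of the values of $D_i$, it dies without visiting a hub again. This gives the factor $3/4$.

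Let $\Omega$ consist of the drain from $r_{i-1}$ to $r_0$ and the $i-1$ valves linked to it. This part of the lock does not depend on $D_i$. We may therefore view the $T$ values of $D_i$ as $T$ tokens in a single copy of $\Omega$, entering at $r_{i-1}$ in steps $1,\dots,T$. Follow each of them until it dies, or reaches an inner terminal, or step $\Lambda\coloneqq4KT$ is over. The letters act injectively and $r_{i-1}$ has no $\la$-predecessor in $\Omega$, so the tokens never share a state.

By Lemma~\ref{lem:valve}, at most $12K\Lambda/\sqrt\mu=T/4$ tokens reach an inner terminal. Now consider a token that is still being followed at the end. Every step in the drain moves it towards $r_0$, and an excursion into a valve returns it to the place where it left. It has thus spent at most $KT$ steps arriving or in the drain, and at least $\Lambda/2$ steps in valves. The valves of $\Omega$ hold at most $Kv$ tokens at a time, so there are at most $2Kv\le T/4$ such tokens. The remaining tokens, at least $T/2$ of them, die.
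\end{proof}

\subsection{Every Counterexample Is Needed}

\begin{theorem}\label{thm:lower}
Let $k$ be any field, $|\Sigma|\ge2$, $\delta\ge1$, $K\ge2$ and $N\ge\delta K^\gamma$. For every randomised learner and every $Q$, there are a teacher and a target, with at most $N$ states and defect $\delta$, such that the learner outputs a correct automaton within $Q$ queries and with fewer than $\delta$ counterexamples with probability at most
\[
(Q+1)\,\delta\,(3/4)^{K-2}.
\]
This holds even if the learner knows $N$ and $\delta$, has unlimited computing time, may ask yes/no queries, and obtains from each membership query the values on all prefixes of an arbitrarily long word.
\end{theorem}
\begin{proof}
Let any letters other than $\la$ and $\lb$ act as the identity. The target is the direct sum of $\delta$ independent locks. It has defect $\delta$ and behaviour $f=f_1+\dots+f_\delta$, where $f_j$ is the behaviour of lock $j$. Fix an enumeration of all words, let $z_j$ be the first word accepted by lock $j$, and put $g_c\coloneqq f_1+\dots+f_c$.

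Consider a simulated teacher who keeps a counter $c$, initially $0$. It answers membership queries according to $g_c$, and all yes/no queries with ``no''. To a hypothesis with behaviour $h$ it assigns a {\em witness}: the first word on which $h$ and $g_c$ differ if $h\ne g_c$, and $z_{c+1}$ if $h=g_c$. It answers an equivalence query with the witness, and increments $c$ if $h=g_c$. We stop at the $\delta$th counterexample, so $c<\delta$ whenever a query is asked. The final output of the learner is treated as one more yes/no query.

Call a query {\em unlucky} in the following cases:
\begin{itemize}
\item it is a membership query, and a lock of index greater than $c$ accepts a prefix of the word;
\item it submits $h\neq g_c$, and a lock of index greater than $c$ accepts the witness;
\item it submits $h=g_c$, and a lock of index greater than $c+1$ accepts $z_{c+1}$.
\end{itemize}
Conditionally on the simulated history and on the first $c$ locks, the other locks are independent and have their original distribution. By Lemma~\ref{lem:lock}, each query is unlucky with probability at most $\delta(3/4)^{K-2}$.

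A query that is not unlucky is answered truthfully. In particular, its witness $z$ satisfies $h(z)\ne f(z)$, since $f(z)=g_c(z)$ if $h\ne g_c$, and $f(z)=g_c(z)+1$ if $h=g_c$. Let the real teacher follow the simulation up to the first unlucky query, and answer truthfully from that query on. The learner can succeed only if one of at most $Q+1$ simulated queries is unlucky. The union bound and averaging over the locks conclude the proof.
\end{proof}

Thus, for fixed $\delta$, and more generally for $\delta\le N^{1-\eta}$ with fixed $\eta>0$, the least number of counterexamples with which WFAs on at least two letters can be learnt in polynomial time is exactly $\delta$.

\subsection{The Cost of Composition}\label{subsec:comp}

Let a switched SFG be assembled from parts $G_1,\dots,G_l$, all driven by the same mode, by plugging outputs into inputs. A wire from $G_i$ to $G_j$ is a {\em feedback wire} if $j\le i$.

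\begin{corollary}\label{cor:comp}
If the parts have defects $\delta_1,\dots,\delta_l$ and there are $g$ feedback wires, then the composite can be learnt as a black box, in the sense of Theorem~\ref{thm:upper}, from at most $\delta_1+\dots+\delta_l+|\Sigma|g$ counterexamples. Conversely, for $|\Sigma|\ge2$ and every $g$, polynomial-time learning of composites of reversible parts with $g$ feedback wires requires at least $g$ counterexamples, although each part can be learnt with none.
\end{corollary}
\begin{proof}
Without the feedback wires, each $A_a$ is block triangular with the matrices of the parts on the diagonal, so its nullity is at most the sum of theirs. Closing a wire adds to $A_a$ the product of a column of $C_a$ and a row of $B_a$, which changes the nullity by at most $1$. Theorem~\ref{thm:upper} gives the first claim.

For the second, add to a lock an $\la$-transition from $r_0$ to $r_K$. The resulting graph is reversible. Give it an extra output that reads register $r_0$, and an input that feeds register $r_K$ with weight $-1$ in mode $\la$ and weight $0$ in the other modes. This open graph needs no counterexample. Plugging the extra output into the input cancels the added transition and restores the lock. Now sum the outputs of $g$ such parts and apply Theorem~\ref{thm:lower}.
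\end{proof}

\section{Concluding Remarks}

We have shown that the number of counterexamples needed to learn weighted automata over a field is the total dimension that their transitions erase. For switched SFGs, this settles the compositionality question of \citet{plz} as far as counterexamples are concerned. The bounds for the parts add up under sequential and parallel composition, while a single feedback wire can make a composite exponentially harder to learn by experiment than its part.

Three questions remain. Our algorithm is randomised, and a deterministic version over all fields would need explicit test words in place of Lemma~\ref{lem:hit}. It also relies on a known bound $N$, and we have not determined the cost of doing without one. Finally, the exponent $\gamma$ in our lock is large, and we do not know whether automata of defect one can force $2^{\Omega(N)}$ queries.

\end{document}
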